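\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Step}{Step}
\DeclareMathOperator{\gap}{gap}

\title{\bf Width-Optimal Rates for Stochastic Variance-Reduced\\ Difference-of-Convex Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

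\begin{document}
\maketitle

\begin{abstract}
DCA-PAGE finds an $\eps$-critical point of a difference-of-convex program with $N$ components using $\cO(N+N^{1/2}\eps^{-2})$ gradients. We improve this guarantee by exploiting unknown linear dependence among the components. The dependence is measured by Kolmogorov widths $\delta_0\ge\delta_1\ge\cdots$, where $\delta_0$ is the usual average smoothness constant. We determine the oracle complexity for every admissible sequence of widths, up to powers of $\log N$. One algorithm, DCA-LQ, attains all these bounds. It learns sparse quadrature rules for the sum as it runs, and its only parameters are $\eps$ and a smoothness constant. It matches DCA-PAGE up to logarithms on every instance. It needs $\tO(N+N^{2/3}\eps^{-4/3}+\eps^{-2})$ calls when $\delta_m=\cO(m^{-1/2})$, and $\tO(N+\eps^{-2})$ calls when the widths decay exponentially. The matching lower bound holds for all randomized algorithms.
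\end{abstract}

\section{INTRODUCTION}
Consider the difference-of-convex (DC) program
\begin{equation}\label{eq:M}
\min_{x\in\R^n}F(x)=G(x)-H(x)+r_1(x)-r_2(x),\qquad H=\frac1N\sum_{i=1}^Nh_i. \tag{M}
\end{equation}
The functions $G$, $r_2$ and $h_i$ are real-valued and convex, each $h_i$ is differentiable, and $r_1$ is proper, closed and convex. The DC algorithm (DCA) \cite{tao} replaces $H+r_2$ by a linearization and minimizes the resulting convex function. For large $N$, its cost is dominated by access to the $h_i$.

Nguyen, Yurtsever, Sra and Toh \cite{nguyen} combined DCA with the PAGE estimator \cite{page}. Their main theorem assumes that $H$ is average $L$-smooth and that $r_2$ is smooth. It gives an $\eps$-critical point after $\cO(N+N^{1/2}\eps^{-2})$ component gradients. In the worst case the factor $N^{1/2}$ is necessary, even for smooth sums \cite{zhougu,peng}, so a better theorem must depend on finer features of the instance. Known refinements help when the components are nearly equal, fall into known clusters, or have very different smoothness constants \cite{tyurin}.

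Each of these situations is a form of approximate \emph{linear dependence} among the component gradients. We show that any such dependence can be exploited, even when it is not known in advance, and we determine how much it saves.

\subsection{Contributions}
Let $M$ be a smoothness constant of $H+r_2$. Let $\delta_m$ be the average smoothness that remains after the best $m$ linear patterns across the components have been removed (Definition~\ref{def:width}). Put
\begin{align}
\Gamma&=\max\Big\{M,\ \max_{1\le k\le N}\min\{kM,\sqrt k\,\delta_{k-1}\}\Big\},\label{eq:Gamma}\\
\cC&=N+\frac{\Gamma\Delta_0}{\eps^2}+\min_{0\le m\le N}\Big\{Nm+\frac{\sqrt N\,\delta_m\Delta_0}{\eps^2}\Big\}.\label{eq:C}
\end{align}
The last term is at most $N^2$, so at high accuracy $\Gamma$ takes the place of $\sqrt N L$.
\begin{itemize}
\item Improved Complexity: DCA with learned quadrature (DCA-LQ) needs $\tO(\cC)$ oracle calls (Theorem~\ref{thm:main}). This requires no assumption on the functions beyond those of \cite{nguyen}, and no knowledge of the widths or of $\Delta_0$. The output is always $\eps$-critical.
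\item Optimality: For every admissible width sequence, all randomized algorithms need $\Omega(\cC)$ calls (Theorem~\ref{thm:lower}).
\item Comparison: Up to an additive $M$, the constant $\Gamma$ is no larger than any earlier constant in Table~\ref{tab}. It can be smaller than all of them by a factor $N^{1/2}$, up to logarithms.
\item Extensions: We obtain an $\tO(\eps^{-2})$ online bound for losses that are analytic in low-dimensional data, and a gap guarantee for nonsmooth $r_2$.
\end{itemize}
Our oracle is the standard incremental one, which returns the value of a component together with its gradient. DCA-LQ uses the values, whereas DCA-PAGE does not.

\begin{table}[ht]
\centering
\caption{Oracle complexity, with $Q=\Delta_0/\eps^2$. The first row takes the strong convexity parameter of \cite{nguyen} to be of order $L+L_{r_2}$. The constants are defined in Section~\ref{sec:prelim}.}\label{tab}
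\smallskip
\begin{tabular}{|l|c|c|c|}
\hline
Algorithm&Problem&Complexity&Structure supplied\\\hline
DCA-PAGE \cite{nguyen}&\eqref{eq:M}&$\cO(N+\sqrt N(L+L_{r_2})Q)$&$L$\\
PAGE, uniform \cite{tyurin}&smooth&$\cO(N+(M+\sqrt NL_\pm)Q)$&$L_\pm$\\
PAGE, importance \cite{tyurin}&smooth&$\cO(N+\sqrt N\bar LQ)$&$L_1,\dots,L_N$\\
PAGE, $k$ strata \cite{tyurin}&smooth&$\cO(N+(kM+\sqrt NL_{\rm str})Q)$&the strata\\
DCA-LQ&\eqref{eq:M}&$\tO(\cC)$&none\\
Lower bound&\eqref{eq:M}&$\Omega(\cC)$&width bounds\\\hline
\end{tabular}
\end{table}

\subsection{Related Work}
Le Thi et al.\ \cite{lethi} obtained $\cO(N+N^{2/3}\eps^{-2})$ for \eqref{eq:M}, and Chayti and Jaggi \cite{chayti} matched the online rate of \cite{nguyen} with small batches. The closest refinements are those of Tyurin et al.\ \cite{tyurin}, who build on the Hessian variance of \cite{szlendak}. A given grouping of the data is also exploited in \cite{silage}, and sampling probabilities are learned for convex problems in \cite{zhao}. Linear structure across samples appears in least-squares control variates \cite{nobile} and in Carath\'eodory sampling \cite{cosentino}. We know of no earlier bound for nonconvex sums in terms of the widths of an unknown structure.

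Several of our tools are borrowed. Truncated proximal steps appear in \cite{zhangxiao}, and nested or tree-shaped estimators in \cite{snvrg,asi}. Our quadrature rule adapts leverage-score sampling \cite{bach} and repeated Monte Carlo correction of residuals \cite{krieg}. Enlarging a subspace by badly approximated snapshots is the idea of reduced basis methods \cite{binev}, and we count these snapshots with the determinant potential of online learning \cite{cesa}. The selection among independent estimates is from \cite{hsu}, where it is credited to Nemirovski and Yudin. The lower bound uses a chain with hidden directions and random progress, following \cite{carmon,arjevani}.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. All projectors are orthogonal. We set $\psi=G+r_1$, $X=\operatorname{dom}\psi$, $\Delta_0=F(x^0)-\inf F$ and $S=\lceil\log_2(2N)\rceil$. The symbol $\tO$ hides powers of $S$.

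\section{PRELIMINARIES}\label{sec:prelim}
An oracle call at $(i,x)$ returns $h_i(x)$ and $\nabla h_i(x)$. The functions $G,r_1,r_2$ are known. As in \cite{nguyen}, convex subproblems are solved exactly.

\begin{assumption}\label{ass}
The gradient of $H+r_2$ is $M$-Lipschitz on $\R^n$ with $M>0$. Moreover, $x^0\in X$ and $\Delta_0<\infty$.
\end{assumption}
If $H$ is average $L$-smooth and $r_2$ is $L_{r_2}$-smooth, as in \cite{nguyen}, then $M=L+L_{r_2}$ is valid.

\begin{definition}[Critical Distance]
Let $d(x)=\operatorname{dist}(\nabla(H+r_2)(x),\partial\psi(x))$. A point $x$ is $\eps$-critical if $d(x)\le\eps$.
\end{definition}

Let $D(x,y)\in\R^{N\times n}$ have rows $N^{-1/2}(\nabla h_i(x)-\nabla h_i(y))^\top$, and let $u=N^{-1/2}(1,\dots,1)^\top$. Then
\[
D(x,y)^\top u=\nabla H(x)-\nabla H(y),
\]
and average $L$-smoothness says that $\|D(x,y)\|_F\le L\|x-y\|$.

\begin{definition}[Widths]\label{def:width}
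For an integer $m\ge0$, let
\[
\delta_m=\min_{\Pi}\ \sup_{x\ne y\in X}\frac{\|(I-\Pi)D(x,y)\|_F}{\|x-y\|},
\]
where $\Pi$ ranges over the projectors on $\R^N$ of rank at most $m$.
\end{definition}
The projector acts on the component index, not on $x$. The widths are nonincreasing and vanish for $m\ge N$. They are finite by the next lemma, and the minimum is then attained by compactness.

\begin{lemma}\label{lem:coco}
Let $f_1,\dots,f_k$ be convex and differentiable, and let their sum have an $M$-Lipschitz gradient. Then $\sum_j\|\nabla f_j(x)-\nabla f_j(y)\|^2\le M^2\|x-y\|^2$. In particular, $\delta_0\le\sqrt NM$ under Assumption~\ref{ass}.
\end{lemma}

The constants in Table~\ref{tab} correspond to particular projectors.
\begin{itemize}
\item The choice $\Pi=0$ gives $\delta_0\le L$.
\item The choice $\Pi=uu^\top$ gives $\delta_1\le L_\pm$, the Hessian variance constant.
\item For $k$ equal strata, projecting onto their indicator vectors gives $\delta_k\le L_{\rm str}$. Here $L_{\rm str}$ is the root mean square of the constants $L_\pm$ of the strata.
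\item Suppose $h_i$ is $L_i$-smooth, where $L_1\ge\dots\ge L_N$ have mean $\bar L$. Projecting onto the first $k-1$ coordinates gives $\delta_{k-1}^2\le L_k\bar L\le N\bar L^2/k$.
\end{itemize}
Substituting these bounds into \eqref{eq:Gamma} yields
\begin{equation}\label{eq:compare}
\Gamma\le M+\min\big\{\sqrt NL,\ \sqrt NL_\pm,\ \sqrt N\bar L,\ kM+\sqrt NL_{\rm str}\big\}.
\end{equation}

\section{DCA-LQ ALGORITHM}
The method estimates gradient increments by a sparse rule that is almost exact on a learned subspace of $\R^N$. When the objective fails to decrease, it locates a responsible step and uses that step to improve the subspace.

\textbf{The step.} Put $R=\eps/(3M)$ and $\eta=MR^2/2$. Given $x\in X$ and an estimate $g$ of $\nabla H(x)$, solve
\begin{equation}\label{eq:sub}
y=\arg\min_z\Big\{\psi(z)-\inner{g+\nabla r_2(x)}{z}+\frac M2\|z-x\|^2\Big\}.
\end{equation}
This is the DCA subproblem after $M\|\cdot\|^2/2$ is added to both convex parts. Define $\Step(x,g)=y$ if $\|y-x\|\le R$, and $\Step(x,g)=x+R(y-x)/\|y-x\|$ otherwise. The new point lies in $X$, within distance $R$ of $x$.

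\textbf{The quadrature rule.} Fix a projector $P$ on $\R^N$ and a real number $b\in(0,N]$. Let $J=5S$, $p_{0i}=b/N$, and $p_{ji}=\min\{1,4P_{ii}\}$ for $1\le j\le J$. Draw diagonal matrices $W_0,\dots,W_J$ with independent entries, where $(W_j)_{ii}$ equals $1/p_{ji}$ with probability $p_{ji}$ and is zero otherwise. Set
\begin{equation}\label{eq:rule}
v_0=u,\qquad v_{j+1}=P(I-W_j)v_j,\qquad w=\sum_{j=0}^JW_jv_j.
\end{equation}
The first term is an ordinary minibatch. Each later term corrects the part of the previous error that lies in the range of $P$. Computing $D(x,y)^\top w$ takes two calls per nonzero entry of $w$.

To form $\operatorname{Est}(x,y;P,b)$, compute $8S$ independent copies of $D(x,y)^\top w$. Around each copy, take the smallest ball that contains more than half of the copies. Return a copy whose ball has the least radius.

\textbf{Epochs and blocks.} An epoch consists of $\tau$ steps, where $\tau\le N$ is a power of two. For $1\le t<\tau$, let $\ell(t)$ be the largest power of two dividing $t$. \emph{Block $t$} is the interval $[t-\ell(t),t]$. Iterating $t\mapsto t-\ell(t)$ partitions $[0,t]$ into at most $S$ blocks, which form the \emph{chain} of $t$. The chain of $0$ is empty.

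For each pair of powers of two $\ell<\tau$, set
\begin{equation}\label{eq:param}
b_{\tau,\ell}=\frac{N\ell}{\tau},\qquad \theta_{\tau,\ell}=\frac{NM^2}{(24S)^2\tau\ell}.
\end{equation}
We store a positive semidefinite matrix $K_{\tau,\ell}\in\R^{N\times N}$ and let $P_{\tau,\ell}$ be its spectral projector for the eigenvalues larger than $\theta_{\tau,\ell}$. The \emph{snapshot} of block $t$, of length $\ell$, is $Z=D(x^t,x^{t-\ell})/(\ell R)$. The block is \emph{explained} if
\[
\|(I-P_{\tau,\ell})Z\|_F^2\le2\theta_{\tau,\ell}.
\]

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
\textbf{Algorithm 1: DCA-LQ}

\textbf{Input:} $x^0\in X$, $\eps$, $M$.

Set $\tau=1$, $\tau_{\max}=2^{\lfloor\log_2N\rfloor}$ and all $K_{\tau,\ell}=0$. Run the following epoch repeatedly.
\begin{enumerate}
\item Compute $g^0=\nabla H(x^0)$ and $x^1=\Step(x^0,g^0)$. For $t=1,\dots,\tau-1$, with $\ell=\ell(t)$, compute
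\[
g^t=g^{t-\ell}+\operatorname{Est}(x^t,x^{t-\ell};P_{\tau,\ell},b_{\tau,\ell}),\qquad x^{t+1}=\Step(x^t,g^t).
\]
\item \emph{Accept.} If $F(x^\tau)\le F(x^0)-\tau\eta$, set $x^0\leftarrow x^\tau$ and $\tau\leftarrow\min\{2\tau,\tau_{\max}\}$, and end the epoch.
\item Find by bisection a $t<\tau$ with $F(x^{t+1})>F(x^t)-\eta$. Query all components at the endpoints of the blocks in the chain of $t$.
\item \emph{Stop.} If $\|g^t-\nabla H(x^t)\|\le MR/2$, \textbf{return} $\hat x=x^{t+1}$.
\item \emph{Update.} If the chain contains an unexplained block, choose one, with length $\ell$ and snapshot $Z$. Add $ZZ^\top$ to $K_{\tau,\ell}$. If now $\rank P_{\tau,\ell}>10Sb_{\tau,\ell}$, set $\tau_{\max}\leftarrow\tau/2$. Whatever the rank, set $\tau\leftarrow\tau/2$ and end the epoch.
\item \emph{Retry.} Otherwise, end the epoch without changing anything.
\end{enumerate}
\end{minipage}}
\end{center}

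Bisection works because an interval on which $F$ decreases by less than $\eta$ per step has a half with the same property. An epoch with $\tau=1$ always accepts or stops. Throughout, $\Delta_0$ refers to the input point.

\section{CONVERGENCE ANALYSIS}
Three lemmas underlie the analysis. They concern one step, one estimate, and the total amount of learning. All proofs are in the Appendix.

\begin{lemma}\label{lem:step}
Let $x^+=\Step(x,g)$ with $\|g-\nabla H(x)\|\le MR/2$. Then $F(x^+)\le F(x)-\eta$ or $d(x^+)\le\eps$.
\end{lemma}

\begin{lemma}\label{lem:rule}
The vector $w$ in \eqref{eq:rule} has at most $b+4J\rank P$ nonzero entries in expectation. For every fixed $D\in\R^{N\times n}$,
\[
\E\|D^\top(w-u)\|^2\le\frac1b\Big(\frac43\|(I-P)D\|_F^2+4^{-J}\|D\|_F^2\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:learn}
Suppose $0\le m\le N$ and $\delta_m^2\le\theta_{\tau,\ell}/4$. In every run, $K_{\tau,\ell}$ is updated at most $36Sm$ times, and $\rank P_{\tau,\ell}\le10Sm$ throughout.
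\end{lemma}

\subsection{Finite-sum Setting}
\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, DCA-LQ stops almost surely, and its output satisfies $d(\hat x)\le\eps$. In expectation it solves at most $2+180M\Delta_0/\eps^2$ convex subproblems. For every $m\in\{0,\dots,N\}$, its expected number of oracle calls is
\[
\cO\Big(S^7N(m+1)+S^5\,\frac{(\Gamma+\sqrt N\delta_m)\Delta_0}{\eps^2}\Big),
\]
with a universal constant. In particular, this number is $\tO(\cC)$.
\end{theorem}

\begin{remark}
By \eqref{eq:compare}, the choice $m=0$ recovers the rate of \cite{nguyen} up to logarithms, and $m=1$ recovers the Hessian variance rate. The logarithmic loss against \cite{nguyen} can be avoided. Repeat DCA-PAGE at accuracy $\eps/2$ until a full gradient confirms $d\le\eps$; by Markov's inequality each attempt succeeds with probability at least $1/2$. Alternating its calls with those of DCA-LQ gives expected cost $\cO(\min\{S^7\cC,\ N+N^{1/2}\eps^{-2}\})$.
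\end{remark}

Any polynomial decay of the widths improves the exponents.

\begin{corollary}\label{cor:decay}
Treat $M,\Delta_0$ and $A,\alpha,c,\beta>0$ as constants.
\begin{enumerate}
\item[(a)] If $\delta_m\le A(m+1)^{-\alpha}$ for all $m$, the expected number of calls is
\[
\tO\Big(N+N^{\frac{1+2\alpha}{2+2\alpha}}\eps^{-\frac2{1+\alpha}}+N^{\max\{1/2-\alpha,\,0\}}\eps^{-2}\Big).
\]
\item[(b)] If $\delta_m\le A\exp(-cm^\beta)$ for all $m$, it is $\tO(N+\eps^{-2})$.
\end{enumerate}
\end{corollary}

Such decay follows from regularity in the data, whatever the dimension of $x$. The algorithm does not need to see the data or their parametrization.

\begin{proposition}\label{prop:data}
Let $h_i=\Phi(\cdot,\zeta_i)$ with $\zeta_i\in[0,1]^\nu$. Consider the condition that, for all $x,y\in X$, the map $\zeta\mapsto\nabla_x\Phi(x,\zeta)-\nabla_x\Phi(y,\zeta)$ is $C^j$ and
\begin{equation}\label{eq:data}
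\max_{|\gamma|=j}\ \sup_\zeta\big\|\partial_\zeta^\gamma\big(\nabla_x\Phi(x,\zeta)-\nabla_x\Phi(y,\zeta)\big)\big\|\le A_j\|x-y\|.
\end{equation}
If this holds for $j=0$ and $j=s\ge1$, then case (a) applies with $\alpha=s/\nu$. If it holds for all $j$ with $A_j=A_0B^jj!$ and $B>0$, then case (b) applies with $\beta=1/\nu$. The constants do not depend on $N$ or $n$.
\end{proposition}

\textbf{A separation from the earlier bounds.} Let $N=2^\nu$, and let $f$ be convex with best smoothness constant $1$. Index the components by $\zeta\in\{1,2\}^\nu$ and set $h_\zeta(x)=\sum_{l=1}^\nu\zeta_lf(x_l)$, with $r_2=0$ and $M=2$. Then $\delta_\nu=0$, so $\cC=\tO(N+\eps^{-2})$.

In contrast, $L,\bar L\ge1$ and $L_\pm=1/2$. In a stratum with at least two members, two independent uniform members differ with probability at least $1/2$. Some coordinate $\zeta_l$ therefore has variance at least $1/(4\nu)$ there. Hence $L_{\rm str}\ge1/(2\sqrt\nu)$ unless there are $N$ strata. Every earlier bound in Table~\ref{tab} is thus at least of order $\sqrt{N/\log N}\,\eps^{-2}$, even with the best strata supplied.

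\subsection{Lower Bound}
Call $\bar\delta_0\ge\dots\ge\bar\delta_N=0$ \emph{admissible} if $M\le\bar\delta_0\le\sqrt NM$. The widths of an instance satisfy these inequalities whenever $X=\R^n$, $r_2=0$ and $M$ is the best smoothness constant.

\begin{theorem}\label{thm:lower}
Fix $N\ge1$, numbers $M,\Delta,\eps>0$ and an admissible sequence. Consider the instances of \eqref{eq:M}, in all dimensions, that satisfy Assumption~\ref{ass} and have quadratic $G$, $r_1=r_2=0$, $\Delta_0\le\Delta$ and $\delta_m\le\bar\delta_m$ for all $m$. Suppose a randomized algorithm returns an $\eps$-critical point with probability at least $2/3$ on each of them. Then its expected number of calls on some instance is at least $c\,\cC$, where $c>0$ is universal and $\cC$ is evaluated at $(\bar\delta_m)$ and $\Delta$.
\end{theorem}

Query points are unrestricted, and the algorithm may know all the parameters. Since $\E\,d(\hat x)\le\eps/3$ implies the required success probability, the bound also covers the criterion of \cite{nguyen}.

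\subsection{Online Setting}
Now let $H(x)=\E_\zeta\Phi(x,\zeta)$, where each $\Phi(\cdot,\zeta)$ is convex and $\nabla H=\E\nabla_x\Phi$. Samples may be stored and queried again. The online bound of \cite{nguyen} is of order $\eps^{-3}$. The following result improves it under additional assumptions.

\begin{corollary}\label{cor:online}
Suppose that $X$ is bounded, $r_2$ is smooth and $\nabla_x\Phi(x^0,\zeta)$ has finite variance. Suppose also that $\zeta\in[0,1]^\nu$ and that \eqref{eq:data} holds for all $j$ with $A_j=A_0B^jj!$. Then DCA-LQ, run on an i.i.d.\ sample of suitable size, achieves $\E\,d(\hat x)\le\eps$ with $\cO(\eps^{-2}\operatorname{polylog}(1/\eps))$ expected calls.
\end{corollary}

\section{GAP FUNCTION AND NONSMOOTH REGULARIZERS}
A gap function is used in \cite{nguyen} to dispense with smoothness of $r_2$. As observed in \cite{chayti}, a gap certifies criticality only if it linearizes at the point being tested. We therefore use the following version.

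\begin{definition}[Gap Function]
For $x\in X$ and $\omega\in\partial r_2(x)$, let
\[
\gap(x,\omega)=\max_z\Big\{\psi(x)-\psi(z)-\inner{\nabla H(x)+\omega}{x-z}-\frac M2\|z-x\|^2\Big\}.
\]
\end{definition}
This quantity is nonnegative, and it vanishes exactly when $\nabla H(x)+\omega\in\partial\psi(x)$.

\begin{theorem}\label{thm:gap}
Let $\nabla H$ be $M$-Lipschitz, let $r_2$ be any real-valued convex function, and let $\Delta_0<\infty$. Run DCA-LQ with a subgradient $\omega^t\in\partial r_2(x^t)$ in \eqref{eq:sub}, and return $(x^t,\omega^t)$ in line~4. Then $\gap(x^t,\omega^t)\le\eps^2/(2M)$, and the complexity bounds of Theorem~\ref{thm:main} hold.
\end{theorem}

\section{CONCLUSIONS AND FUTURE WORK}
The widths determine the minimax oracle complexity of \eqref{eq:M} up to logarithms, and one algorithm adapts to all of them. The factor $N^{1/2}$ remains when the widths do not decay, as Theorem~\ref{thm:lower} shows it must.

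These results concern oracle calls and convex subproblems. The additional linear algebra takes polynomial time but involves $N\times N$ matrices. We have not optimized the logarithms or run experiments. It would be useful to reduce this overhead, and to decide whether the same bound is attainable without function values.

\appendix
\begin{center}{\LARGE Appendix}\end{center}

\section{Proof of Lemma \ref{lem:coco}}
The quantities $f_j(y)-f_j(x)-\inner{\nabla f_j(x)}{y-x}$ are nonnegative and sum to at most $M\|y-x\|^2/2$. Each of them therefore obeys this bound for all $x,y$. For a convex function, that bound implies \cite[Theorem 2.1.5]{nesterov}
\[
\|\nabla f_j(x)-\nabla f_j(y)\|^2\le M\inner{\nabla f_j(x)-\nabla f_j(y)}{x-y}.
\]
Sum over $j$ and use Cauchy--Schwarz. For the last claim, take the functions $h_1/N,\dots,h_N/N,r_2$. \qed

\section{Proof of Lemma \ref{lem:step}}
Let $v=g+\nabla r_2(x)$. Optimality in \eqref{eq:sub} gives $v-M(y-x)\in\partial\psi(y)$. If $\|y-x\|\le R$, then $x^+=y$ and
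\[
d(y)\le\|\nabla(H+r_2)(y)-\nabla(H+r_2)(x)\|+\|\nabla H(x)-g\|+MR\le\tfrac52MR\le\eps.
\]
Suppose instead that $\|y-x\|>R$. The subgradient inequality at $y$ gives
\[
\psi(y)-\psi(x)-\inner v{y-x}\le-M\|y-x\|^2.
\]
By convexity along the segment, $\psi(x^+)-\psi(x)-\inner v{x^+-x}\le-MR\|y-x\|\le-MR^2$. Convexity of $H+r_2$ gives
\begin{equation}\label{eq:major}
F(x^+)-F(x)\le\psi(x^+)-\psi(x)-\inner{\nabla H(x)+\nabla r_2(x)}{x^+-x}.
\end{equation}
The right side is at most $-MR^2+R\|g-\nabla H(x)\|\le-\eta$. \qed

\section{Proof of Lemma \ref{lem:rule}}
The expected support size is at most $\sum_{j,i}p_{ji}\le b+4J\tr P$, and $\tr P=\rank P$.

Let $z_j=(I-W_j)v_j$. Since $W_jv_j=v_j-z_j$ and $v_{j+1}=Pz_j$,
\begin{equation}\label{eq:err}
u-w=\sum_{j=0}^{J-1}(I-P)z_j+z_J.
\end{equation}
If $p_{ji}=0$, then $j\ge1$ and row $i$ of $P$ is zero, so $(v_j)_i=(z_j)_i=0$. Given $W_0,\dots,W_{j-1}$, the other coordinates of $z_j$ are independent and centered, with variances $(1/p_{ji}-1)(v_j)_i^2$. In particular, $\E z_jz_j^\top$ is diagonal. We claim that
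\begin{equation}\label{eq:cov}
\E z_jz_j^\top\preceq4^{-j}I/b.
\end{equation}
For $j=0$, each diagonal entry is at most $(N/b)(1/N)=1/b$. If \eqref{eq:cov} holds for $j$, then $\E v_{j+1}v_{j+1}^\top\preceq4^{-j}P/b$, so $\E(v_{j+1})_i^2\le4^{-j}P_{ii}/b$. As $(1/p_{j+1,i}-1)P_{ii}\le1/4$, the claim holds for $j+1$.

The summands in \eqref{eq:err} are martingale differences. Hence
\[
\E\|D^\top(u-w)\|^2\le\sum_{j<J}\frac{4^{-j}}b\|(I-P)D\|_F^2+\frac{4^{-J}}b\|D\|_F^2,
\]
and summing the geometric series finishes the proof. \qed

\section{Proof of Lemma \ref{lem:learn}}
We drop the subscripts $\tau,\ell$. Since $2^S\ge2N$ and $2^S\ge2S$, we have $2^J\ge2^{2S+3}\ge24SN$. Lemma~\ref{lem:coco} and \eqref{eq:param} then give
\begin{equation}\label{eq:ratio}
\delta_0^2/\theta\le(24S)^2\tau\ell\le4^J.
\end{equation}
Let $\Pi$ attain $\delta_m$. The endpoints of a block of length $\ell$ are within distance $\ell R$. Every snapshot therefore satisfies $\|Z\|_F\le\delta_0$ and $\|(I-\Pi)Z\|_F\le\delta_m$.

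By the definition of $P$, we have $I-P\preceq2\theta(\theta I+K)^{-1}$. An unexplained snapshot thus has $\tr(Z^\top(\theta I+K)^{-1}Z)>1$. As $\det(I+A)\ge1+\tr A$ for $A\succeq0$,
\[
\frac{\det(\theta I+K+ZZ^\top)}{\det(\theta I+K)}=\det\big(I+Z^\top(\theta I+K)^{-1}Z\big)>2.
\]
After $k$ updates, therefore, $\det(I+K/\theta)\ge2^k$.

Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $K/\theta$ at that time. Their sum is at most $4^Jk$ by \eqref{eq:ratio}. The variational principle for the sum of the largest $m$ eigenvalues gives
\begin{equation}\label{eq:tail}
\sum_{j>m}\lambda_j\le\tr((I-\Pi)K)/\theta\le k\delta_m^2/\theta\le k/4.
\end{equation}
If $m=0$, we get $k\ln2\le k/4$, so $k=0$ and $P=0$. Otherwise, put $a=k/m$. Apply concavity of the logarithm to the first $m$ eigenvalues, and $\ln(1+\lambda)\le\lambda$ to the rest. This gives
\[
(\ln2-\tfrac14)a\le\ln(1+4^Ja)\le\ln(5\cdot4^J)+\ln\frac{1+a}5\le8.55S+\frac a5.
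\]
Since $\ln2-\frac14-\frac15>0.24$, we obtain $a\le36S$. Finally, \eqref{eq:tail} shows that at most $m+k/4\le10Sm$ of the $\lambda_j$ exceed $1$. \qed

\section{Proof of Theorem \ref{thm:main}}
If the algorithm stops, then $F(x^{t+1})>F(x^t)-\eta$ and $\|g^t-\nabla H(x^t)\|\le MR/2$. Lemma~\ref{lem:step} gives $d(\hat x)\le\eps$. It remains to bound the cost.

\textbf{Cost of one epoch.} Line~5 maintains $\tau\le\tau_{\max}$ and ensures that every projector in use has rank at most $10Sb_{\tau,\ell}$. By Lemma~\ref{lem:rule}, one use of $\operatorname{Est}$ takes $\cO(S^3b_{\tau,\ell})$ calls in expectation. There are $\tau/(2\ell)$ blocks of length $\ell$, so the values $b_{\tau,\ell(t)}$ sum to at most $NS/2$. All full evaluations in the epoch take $\cO(NS)$ calls. Given the past, an epoch thus costs $\cO(S^4N)$ calls in expectation.

\textbf{Probability of a retry.} Condition on the history just before the estimate for block $t$ is drawn. Its snapshot is then fixed. If the block is explained, Lemma~\ref{lem:rule} and \eqref{eq:ratio} bound the mean squared error of each copy by
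\[
\frac{\ell^2R^2}{b_{\tau,\ell}}\Big(\frac83+1\Big)\theta_{\tau,\ell}\le\sigma^2,\qquad \sigma:=\frac{MR}{12S}.
\]
Call a copy good if its error is at most $2\sigma$. Each copy is good with probability at least $3/4$. By Hoeffding's inequality, more than half of the $8S$ copies are good, except with probability $e^{-S}\le1/(2N)$. In that case the ball around a good copy has radius at most $4\sigma$. The selected ball is no larger and contains a good copy. The returned estimate therefore has error at most $6\sigma=MR/(2S)$.

By a union bound, with probability at least $1/2$ every explained block of the epoch has error at most $MR/(2S)$. The vector $g^t-\nabla H(x^t)$ is the sum of the errors of the at most $S$ blocks in the chain of $t$. On this event, line~6 cannot be reached. Call an epoch \emph{productive} if it accepts, stops or updates. We have shown that, given the past, each epoch is productive with probability at least $1/2$.

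\textbf{A reference length.} Fix $m$ and let $\Lambda=\max\{\Gamma,\sqrt N\delta_m\}$. Let $\tau_*$ be the largest power of two not exceeding $\max\{1,NM/(48S\Lambda)\}$. Since $\Gamma\ge M$,
\begin{equation}\label{eq:taustar}
\tau_*\le N,\qquad 1/\tau_*\le96S\Lambda/(NM).
\end{equation}
Consider any pair $\ell<\tau\le\tau_*$. Then $\tau\ge2$, so $\Lambda\le NM/(48S\tau)$. This has two consequences.

First, $\delta_m^2\le NM^2/(48S\tau)^2\le\theta_{\tau,\ell}/4$. There are at most $S^2$ pairs. By Lemma~\ref{lem:learn}, at most $36S^3m$ updates occur in epochs of length at most $\tau_*$.

Second, let $k=\lfloor b_{\tau,\ell}\rfloor+1$, which is at most $N$. We have $kM>NM/\tau>\Gamma$, so \eqref{eq:Gamma} forces $\sqrt k\,\delta_{k-1}\le\Gamma$. Therefore
\[
\delta_{k-1}^2\le\frac{\Gamma^2\tau}{N\ell}\le\frac{NM^2}{(48S)^2\tau\ell}=\frac{\theta_{\tau,\ell}}4.
\]
Lemma~\ref{lem:learn} gives $\rank P_{\tau,\ell}\le10S(k-1)\le10Sb_{\tau,\ell}$ at all times. Thus $\tau_{\max}$ is lowered only in epochs longer than $\tau_*$, and $\tau_{\max}\ge\tau_*$ throughout.

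\textbf{Counting epochs.} Let $T_0=\Delta_0/\eta=18M\Delta_0/\eps^2$. Only accepted epochs move the base point, and each lowers $F$ by at least $\tau\eta$. Their lengths therefore sum to at most $T_0$. The length starts at $1$ and changes only by factors of two. Hence each update at length $\tau$ can be matched with a distinct earlier acceptance at length $\tau/2$.

At most $T_0/\tau_*$ accepted epochs have length at least $\tau_*$. By the matching, at most $T_0/\tau_*$ updates occur at lengths above $\tau_*$. An acceptance at length $\tau<\tau_*$ always doubles the length, so two acceptances at this length are separated by an update at length $2\tau\le\tau_*$. There are thus at most $S+36S^3m$ acceptances below $\tau_*$. Including the final epoch, every run has at most
\[
E=2T_0/\tau_*+72S^3m+S+1
\]
productive epochs. The expected number of all epochs is then at most $2E$, which also proves almost sure termination. The expected number of calls is $\cO(S^4NE)$, and \eqref{eq:taustar} gives the stated bound.

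By the matching, the lengths of the updating epochs sum to at most $2T_0$. The final epoch has length at most $\max\{1,2T_0\}$. Productive epochs therefore solve at most $1+5T_0$ subproblems. The length of an epoch is known at its start, so including the retries at most doubles this bound in expectation. \qed

\section{Proofs of Corollary \ref{cor:decay} and Proposition \ref{prop:data}}
In case (a), $\Gamma\le M+AN^{\max\{1/2-\alpha,0\}}$. Put $a=A\Delta_0/(\sqrt N\eps^2)$ and $m=\min\{N,\lfloor a^{1/(1+\alpha)}\rfloor\}$. The last term of \eqref{eq:C} is then at most $2Na^{1/(1+\alpha)}$. In case (b), $\Gamma=\cO(1)$, and $m=\min\{N,\lceil(\ln N/(2c))^{1/\beta}\rceil\}$ gives $\sqrt N\delta_m\le A$. Both claims now follow from Theorem~\ref{thm:main}.

For the proposition, divide $[0,1]^\nu$ into $q^\nu$ equal cubes. The functions that are polynomials of degree less than $j$ on each cube form a space $\mathcal V$ of dimension at most $(qj)^\nu$. By Taylor's theorem, $\nabla_x\Phi(x,\cdot)-\nabla_x\Phi(y,\cdot)$ is uniformly within $A_j(\nu/q)^j\|x-y\|/j!$ of a map whose coordinates lie in $\mathcal V$. Projecting onto $\{(v(\zeta_i))_{i\le N}:v\in\mathcal V\}$ shows that
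\[
\delta_{(qj)^\nu}\le A_j(\nu/q)^j/j!.
\]
We also have $\delta_0\le A_0$. For the first claim, fix $j=s$ and vary $q$. For the second, fix $q=\lceil2\nu B\rceil$, which gives $\delta_{(qj)^\nu}\le A_02^{-j}$. \qed

\section{Proof of Theorem \ref{thm:lower}}
One construction gives both terms of $\cC$ that depend on $\eps$. Let $C=2\cdot10^5$.

\begin{lemma}\label{lem:hard}
Let $1\le k\le N$ and $T\ge1$ be integers, and put $\lambda=CT\eps^2/\Delta$. There is a family of instances with a common quadratic $G$, with $r_1=r_2=0$ and $\Delta_0\le\Delta$, such that $\nabla H$ is $\lambda$-Lipschitz and
\[
\delta_0\le\sqrt k\,\lambda,\qquad \delta_m=0\ \text{ for }m\ge\min\{k,T+1\}.
\]
Any algorithm that finds an $\eps$-critical point with probability at least $2/3$ on each member makes at least $kT/160$ expected calls on some member.
\end{lemma}

\begin{proof}
\textbf{Construction.} Partition the indices into groups $I_1,\dots,I_k$, each of size at least $N/(2k)$. Work in $(\R^p)^T$ with $x^0=0$. Let $a_t$ be a uniformly random unit vector in the $t$-th factor, and let $o_t$ be uniform on $\{1,\dots,k\}$, all independently. Put $y_t=\inner{a_t}x$ for $1\le t\le T$, and set
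\[
y_0=1,\qquad \kappa=\frac1{100kT},\qquad s_t=y_{t-1}+y_t-\frac\kappa2\|x\|^2.
\]
Fix a $C^2$ function $\phi$ with $\phi=0$ on $(-\infty,1/4]$, $\phi'=1$ on $[1/2,\infty)$ and $0\le\phi''\le5$. We call $\phi(s_t)$ link $t$ and assign it to group $o_t$. For $i\in I_j$, define
\[
h_i(x)=\frac{\|x\|^2}{100}+\frac N{|I_j|}\sum_{t:\,o_t=j}\phi(s_t),\qquad G(x)=\frac{51}{100}\|x\|^2.
\]
Then $F(x)=\|x\|^2/2-\sum_t\phi(s_t)$. The term involving $\kappa$ prevents distant queries from exposing the links.

\textbf{Convexity and smoothness.} The map $(a,c)\mapsto\phi(a-c)+c$ is convex, and it is nondecreasing in $c$ because $\phi'\le1$. Hence $\phi(s_t)+\kappa\|x\|^2/2$ is convex in $x$. As $(N/|I_j|)T\kappa/2\le1/100$, every $h_i$ is convex.

Let $a_0=0$ and $c_t=a_{t-1}+a_t$, so that $\sum_tc_tc_t^\top\preceq4I$. Let $\mathcal A=\{t:s_t>0\}$. Each $t\ge2$ in $\mathcal A$ has $\inner{c_t}x>\kappa\|x\|^2/2$. Squaring and summing gives $|\mathcal A\setminus\{1\}|\,\kappa^2\|x\|^2\le16$. If $1\in\mathcal A$, then $1+\|x\|>\kappa\|x\|^2/2$, so $\kappa\|x\|\le4$. Thus $|\mathcal A|\kappa^2\|x\|^2\le32$, and
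\[
0\preceq\nabla^2H\preceq\frac I{50}+5\sum_{t\in\mathcal A}(c_t-\kappa x)(c_t-\kappa x)^\top\preceq\Big(\frac1{50}+40+320\Big)I\preceq400I.
\]
Apply Lemma~\ref{lem:coco} to $f_j=N^{-1}\sum_{i\in I_j}h_i$. It gives
\[
\|D(x,x')\|_F^2=\sum_j\frac N{|I_j|}\|\nabla f_j(x)-\nabla f_j(x')\|^2\le2k\cdot400^2\|x-x'\|^2.
\]
Every column of $D(x,x')$ lies in the span of $u$ and the indicators of the groups that own a link. This span has dimension at most $\min\{k,T+1\}$.

\textbf{Initial gap and critical points.} We have $F(0)\le0$. Since $\phi(s)\le\max\{s,0\}$,
\[
F(x)\ge\sum_{t=1}^T(y_t^2/2-2|y_t|)-1\ge-3T.
\]
The gradient is
\[
\nabla F(x)=\mu x-\sum_t\phi'(s_t)c_t,\qquad \mu=1+\kappa\sum_t\phi'(s_t)\in[1,1.01].
\]
Suppose $\|\nabla F(x)\|\le1/10$. Then $\|x\|\le3\sqrt T$, so $\kappa\|x\|^2\le0.09$. Taking the inner product with $a_t$ gives $\mu y_t\ge\phi'(s_t)-1/10$, and in particular $y_t\ge-1/10$. If $y_{t-1}\ge3/4$, then $s_t\ge1/2$, and hence $y_t\ge0.9/1.01\ge3/4$. By induction,
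\begin{equation}\label{eq:last}
\|\nabla F(x)\|\le1/10\quad\Longrightarrow\quad y_T\ge3/4\ge1/8+\kappa\|x\|^2/4.
\end{equation}

\textbf{Information.} Run the algorithm for at most $kT/80$ calls against the following auxiliary oracle. It keeps a counter $j$, initially $0$. At a query $(i,x)$, it first increases $j$ by one if $j<T$ and $i\in I_{o_{j+1}}$. It then answers for $h_i$ with all links $t>j$ deleted.

Call a query or output point $x$ \emph{lucky} if $y_t\ge1/8+\kappa\|x\|^2/4$ for some $t$ larger than the counter at the moment $x$ is chosen. Those $a_t$ are independent of the auxiliary history. By Chebyshev's inequality and a union bound over $t$, a point is lucky with probability at most
\[
\frac{\|x\|^2}{p\,(1/8+\kappa\|x\|^2/4)^2}\le\frac8{p\kappa}.
\]
Choose $p$ so large that the probability of any lucky point is at most $1/20$.

Suppose a query is made when the counter is $j$. Any deleted link belonging to the queried group has $t\ge j+2$. If the point is not lucky, then $s_t<1/4$, so the value and gradient of this link vanish. Without lucky points, the auxiliary and true runs therefore agree.

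Call $t$ \emph{quick} if the counter passes from $t-1$ to $t$ within $k/40$ calls of reaching $t-1$. Fix the algorithm's random seed, all the directions, and $o_1,\dots,o_{t-1}$. The queries at counter $t-1$ then follow a fixed sequence until one of them hits $I_{o_t}$. So $t$ is quick with probability at most $1/40$. If the counter reaches $T$ within $kT/80$ calls, at least $T/2$ indices are quick. By Markov's inequality this has probability at most $1/20$.

If the counter stays below $T$ and no point is lucky, the output fails the test in \eqref{eq:last}. The true run thus returns a $1/10$-critical point within $kT/80$ calls with probability at most $1/10$. An algorithm with success probability $2/3$ must exceed that budget with probability at least $1/2$. Its expected cost, averaged over the family, is at least $kT/160$.

\textbf{Scaling.} Let $\beta=300T\eps^2/\Delta$, and replace each function $f$ by $(100\eps^2/\beta)f(\beta x/(10\eps))$. Gradients are multiplied by $10\eps$, while smoothness constants and widths are multiplied by $\beta$. The initial gap becomes at most $\Delta$. Since $400\sqrt2\,\beta\le\lambda$, the lemma follows.
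\end{proof}

We now treat the three terms of $\cC$ in turn. Write $Q'=\Delta/(C\eps^2)$, so that $\lambda=T/Q'$.

\textbf{The term $N$.} In one dimension, let $x^0=0$ and $G(x)=\eps^2x^2/\Delta$. Let one uniformly random component be $\pm2N\eps x$, with a uniformly random sign, and let the others be zero. All widths vanish and $\Delta_0=\Delta$. The two signs have disjoint sets of $\eps$-critical points. Success within $N/12$ calls therefore has probability at most $1/12+1/2$. Hence the expected cost is at least $N/144$.

\textbf{The term $\Gamma\Delta/\eps^2$.} Since $\bar\delta_0\ge M$, we have $\Gamma=\min\{kM,\sqrt k\,\bar\delta_{k-1}\}$ for some $k$. Take $T=\lfloor Q'\Gamma/k\rfloor$. If $T=0$, then $Q'\Gamma<N$ and the previous bound suffices. Otherwise $\lambda\le\Gamma/k\le M$ and $\sqrt k\lambda\le\bar\delta_{k-1}$. The widths vanish from index $k$ on, so the family of Lemma~\ref{lem:hard} lies in the class. It forces at least $Q'\Gamma/320$ calls.

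\textbf{The last term.} Let $T$ be the largest integer in $[0,N]$ with $T\le Q'\bar\delta_T/\sqrt N$. Then $T<N$ and $Q'\bar\delta_{T+1}/\sqrt N<T+1$. Choosing $m=T+1$ bounds the last term of \eqref{eq:C} by $(1+C)N(T+1)$. If $T=0$, the first bound suffices. Otherwise, apply Lemma~\ref{lem:hard} with $k=N$. We have $\sqrt N\lambda\le\bar\delta_T\le\sqrt NM$, and the widths vanish from index $T+1$ on. The family lies in the class and forces at least $NT/160$ calls.

The largest of the three terms is at least $\cC/3$, which proves the theorem. \qed

\section{Proof of Corollary \ref{cor:online}}
Let $H_N$ be the average of $N$ independent samples. Let $\varrho$ be the diameter of $X$, let $\sigma_0^2$ be the gradient variance at $x^0$, and put $Y=\sup_{x\in X}\|\nabla H_N(x)-\nabla H(x)\|$.

Take the space $\mathcal V$ from the proof of Proposition~\ref{prop:data}, with $q=\lceil2\nu B\rceil$. Let $e_1,\dots,e_m$ be an orthonormal basis of $\mathcal V$ with respect to the law of $\zeta$, so that $m\le(qj)^\nu$. Outside a null set of $\zeta$, and for all $x\in X$, the difference $\nabla_x\Phi(x,\zeta)-\nabla_x\Phi(x^0,\zeta)$ is within $A_0\varrho2^{-j}$ of an expansion $\sum_le_l(\zeta)c_l(x)$. This expansion has norm at most $2A_0\varrho$, so $\sum_l\|c_l(x)\|^2\le(2A_0\varrho)^2$. The sample mean of each $e_l$ has variance at most $1/N$. By Cauchy--Schwarz,
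\[
\E Y\le\frac{\sigma_0}{\sqrt N}+2A_0\varrho\sqrt{\frac mN}+2A_0\varrho\,2^{-j}.
\]
Thus $\E Y\le\eps/2$ for some $j=\cO(\log(1/\eps))$ and $N=\cO(j^\nu\eps^{-2})$.

Run DCA-LQ on $H_N$ with accuracy $\eps/2$ and $M=A_0+L_{r_2}$. The population critical distance of its output is at most $\eps/2+Y$. The empirical initial gap is at most $\Delta_0+\varrho Y$. By Proposition~\ref{prop:data} and the proof of Corollary~\ref{cor:decay}(b), the expected cost given the sample is $\tO(N+(\Delta_0+\varrho Y)\eps^{-2})$. Taking expectations proves both claims. \qed

\section{Proof of Theorem \ref{thm:gap}}
Lemma~\ref{lem:coco}, applied to $h_1/N,\dots,h_N/N$, still gives $\delta_0\le\sqrt NM$. The cost analysis uses no other smoothness property, so it is unchanged.

Let $(x,\omega)$ be the output, with estimate $g$ and subproblem solution $y$. The case $\|y-x\|>R$ of Lemma~\ref{lem:step}, including \eqref{eq:major}, holds with $\omega$ in place of $\nabla r_2(x)$. The step from $x$ decreased $F$ by less than $\eta$, so $\|y-x\|\le R$. With $v=\nabla H(x)+\omega$, inequality \eqref{eq:major} gives
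\[
\psi(x)-\psi(y)-\inner v{x-y}\le F(x)-F(y)<\eta.
\]
Moreover, $v+\xi\in\partial\psi(y)$ for $\xi=g-\nabla H(x)-M(y-x)$, and $\|\xi\|\le3MR/2$. For every $z$ it follows that
\[
\psi(y)-\psi(z)-\inner v{y-z}\le\|\xi\|\,\|z-y\|\le\|\xi\|(R+\|z-x\|).
\]
Add the last two displays, subtract $M\|z-x\|^2/2$, and maximize over $z$:
\[
\gap(x,\omega)\le\eta+R\|\xi\|+\frac{\|\xi\|^2}{2M}\le\frac{25}8MR^2\le\frac{\eps^2}{2M}.
\]
This proves the theorem. \qed

\end{document}
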